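# Lower Bounds for FMplex: The Cost of One Wrong Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far branching heuristics can improve FMplex, a satisfiability procedure for systems of $m$ linear inequalities in $n$ real variables. For $m\ge 2n$, its pruned variants execute at most $(n+1)^2\binom mn$ calls. We construct satisfiable systems on which one wrong decision at the root forces all three published variants to execute at least $2^{-n}m^{-3}\binom mn$ calls, however the later decisions are made. Moreover, for fixed $0<\varepsilon<1$, any deterministic heuristic that stays below $\binom mn^{1-\varepsilon}$ calls on satisfiable inputs solves a P-hard problem with its first decision. For a stronger, exact form of backtracking, we prove a lower bound of $(\Omega(m/n))^{n/2}$ against heuristics that see only signs along the current path. It holds on systems that Fourier-Motzkin elimination refutes with polynomially many rows.

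## 1 Introduction

Deciding conjunctions of linear inequalities over the reals is a basic task in *satisfiability modulo theories (SMT)* solving. The *FMplex* method of Nalbach, Promies, Ábrahám and Kobialka [1] combines *Fourier-Motzkin elimination (FM)* with a depth-first search that guesses which bound on a variable is tight. Their Algorithm 1a is the plain search, Algorithm 1b avoids revisiting sets of tight rows, and Algorithm 1c adds non-chronological backtracking. At every node, a heuristic selects the variable, the type of bound and the order of the branches.

Both pruning and heuristics matter in the experiments of [1], whose authors propose better heuristics as future work. The only lower bound known to us is of order $2^n$ and concerns unpruned elimination with fixed choices [2, Example 3.8]. It leaves open whether a cheap heuristic could make the pruned search efficient.

In this paper, we show that a heuristic cannot substantially improve on enumerating all $n$-subsets of rows unless it solves linear programs itself. Our results are the following.

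- On satisfiable systems with an *alternating* matrix, a wrong first decision costs at least $2^{-n}m^{-3}\binom mn$ calls in each of the three algorithms (Theorem 1). For Algorithms 1b and 1c and $m\ge2n$, this matches the upper bound up to a factor $2^nm^{O(1)}$.
- Heuristics whose first decision depends only on the matrix, the signs of the right-hand side and random bits cannot reliably avoid this cost (Theorem 2).
- Linear feasibility reduces, in polylogarithmic parallel time, to a single decision of any deterministic heuristic that stays below $\binom mn^{1-\varepsilon}$ calls on satisfiable inputs (Theorem 3).
- Even with exact backtracking, heuristics that use only signs along the current path can be exponentially slower than FM (Theorem 4).

Section 2 recalls the algorithms. We analyze wrong decisions in Section 3 and the difficulty of avoiding them in Section 4. Section 5 treats exact backtracking. Related work follows in Section 6 and open questions in Section 7.

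## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$. The input is a system $Ax\le b$ with $A\in\mathbb Q^{m\times n}$ and rows $a_ix\le b_i$. We write $A[N,J]$ for the submatrix with rows $N$ and columns $J$. A row is *tight* at a point if it holds there with equality.

**Calls.** A call of FMplex has a *level*, which is its depth in the search tree, and a current system whose rows keep their input indices. It also has a *non-basis* $N$ and a set $I$ of *ignored* rows. At the root, the level is $0$ and $N=I=\emptyset$.

A *conflict* is a row $0\le\beta$ with $\beta<0$. It is *global* if it was derived as a non-negative combination of input rows, and *local* otherwise. The run ends when a global conflict appears or all current rows are trivially true.

**Branching.** A call selects a variable $x_j$ that occurs in its system. The lower bounds and the upper bounds on $x_j$ are its two *sides*. If one side is empty, the rows containing $x_j$ are deleted to form the only child.

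Otherwise, the call selects a side and tries its non-ignored rows in turn. Trying row $r$, the *pivot*, creates a child with non-basis $N\cup\{r\}$. Write $\alpha_i$ for the current coefficient of $x_j$ in row $i$. The child omits row $r$, copies the rows with $\alpha_i=0$, and replaces every other row $i$ by
$$\frac{\text{row } i}{|\alpha_i|}+\frac{\text{row } r}{|\alpha_r|}\quad\text{if }\alpha_i\alpha_r<0,\qquad\qquad \frac{\text{row } i}{|\alpha_i|}-\frac{\text{row } r}{|\alpha_r|}\quad\text{if }\alpha_i\alpha_r>0 .$$
We call these operations *addition* and *subtraction*. The child is satisfiable if and only if row $r$ is tight in some solution of its parent. In Algorithms 1b and 1c, the child inherits a copy of $I$, and the parent adds $r$ to its own set $I$ when the child returns.

**Backtracking.** Algorithm 1c gives each row a *backtrack level*, initially $0$. A copied row keeps its backtrack level, an addition takes the maximum over its two operands, and a subtraction receives the level of the child. This is the convention of [1, Example 4]. A call with local conflicts does not branch. If $t$ is the least backtrack level of these conflicts, all calls of level at least $t$ on the current path are *abandoned*.

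**Heuristics.** A *heuristic* selects the variables, sides and pivots. Unless we restrict it explicitly, it may use all available information and unlimited computation. The *first pivot* is the first row tried at the root.

**Gaussian elimination.** Up to positive scaling of rows, each pivot step is a step of Gaussian elimination. Let $J$ be the set of variables eliminated by pivots. Then $A[N,J]$ is invertible, and the current row $i$ is a positive multiple of
$$(\text{input row } i)-A[\{i\},J]\,A[N,J]^{-1}\cdot(\text{input rows } N).\tag{1}$$
The matrix $F$ records the resulting multipliers of the input rows.

For $j\notin J$, let $w$ be the unique vector supported on $J\cup\{j\}$ with $w_j=1$ and $a_rw=0$ for all $r\in N$. The current coefficient of $x_j$ in row $i$ is a positive multiple of
$$a_iw=\frac{\det A[(N,i),(J,j)]}{\det A[N,J]},\tag{2}$$
where $N$ and $J$ are sorted and $i$ and $j$ are appended last.

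**The upper bound.** In Algorithm 1b, and hence in Algorithm 1c, calls with the same non-basis lie on a common path [1, Theorem 9]. For $m\ge2n$, the number of calls is therefore at most
$$(n+1)\sum_{k\le n}\binom mk\le(n+1)^2\binom mn.\tag{3}$$

## 3 FMplex after a Wrong Decision

A lower bound for all continuations of a run must overcome the free choice of variables, the backtracking and the ignored rows. One property of the matrix handles all three.

**Definition 1 (Alternating Matrix).** Let $K\le n$ and $K<m$. The matrix $A$ is *$K$-alternating* if all minors of order at most $K$ of the matrix with rows $(-1)^ia_i$ are positive.

**Example 1.** All minors of a Vandermonde matrix with increasing positive nodes are positive [3]. Hence for $m>n$, the matrix with entries $(-1)^i\,i^{\,j-1}$ is $n$-alternating.

Throughout this section, $A$ is $K$-alternating with $K\ge3$. At a call with non-basis $N$, define the *class* of a row $i\notin N$ as
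$$(-1)^{\,i+|\{r\in N\,:\,r>i\}|}.$$
Pivoting on $r$ flips exactly the classes of the rows before $r$. A *chain* is an increasing sequence of rows with alternating classes. If $r$ belongs to a chain, then the rest of that chain is a chain after pivoting on $r$.

First, we show that the choice of variable has no influence on the sides.

**Lemma 1.** *At a call of level $\ell<K$, we have $|N|=\ell$, and all rows of $[m]\setminus N$ are present and form a chain. Each of them contains every remaining variable, and the two sides of each such variable are the two classes.*

*Proof.* We use induction on $\ell$. The first sentence holds at the root. Given the first sentence, sorting the rows and columns in (2) shows that the coefficient of $x_j$ in row $i$ is non-zero. Its sign is the class of $i$ times $(-1)^{|\{j'\in J\,:\,j'>j\}|}$. This proves the second sentence.

Since $m-\ell\ge2$, both classes occur. So the next step is a pivot step, which preserves the first sentence. ∎

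In particular, no conflict occurs at a level less than $K$. Next, we show that a row cannot be derived by additions alone for three consecutive levels.

**Lemma 2.** *Algorithm 1c never abandons a call of level at most $K-3$.*

*Proof.* The backtrack level of a row never decreases along a path. It therefore suffices to show that every row $i$ at level $K$ has backtrack level at least $K-2$.

Suppose not, and let $r_1,r_2,r_3$ be the last three pivots, in this order. Then every operation in the last three steps that contributes to row $i$ is an addition. By Lemma 1, this means:

1. At level $K-3$, the rows $r_2,r_3,i$ all have the class opposite to $r_1$.
2. At level $K-2$, the rows $r_3,i$ both have the class opposite to $r_2$.
3. At level $K-1$, the rows $r_3$ and $i$ have opposite classes.

A pivot changes whether two rows have equal classes exactly when it lies between them. By 1 and 2, $r_1$ lies between $r_2$ and $r_3$, and also between $r_2$ and $i$. Thus $r_3$ and $i$ are both smaller or both larger than $r_2$. But by 2 and 3, $r_2$ lies between $r_3$ and $i$, a contradiction. ∎

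Finally, ignoring a row shortens a chain by at most two. This gives the following count.

**Lemma 3.** *Let $Ax\le b$ be satisfiable. Let $v$ be an executed call of level $K-2-d$, where $d\ge0$, whose system is unsatisfiable. If $v$ starts with a chain of $a\ge1$ non-ignored rows, then its subtree contains at least*
$$\binom{\lfloor (a+d-1)/2\rfloor}{d}$$
*executed calls of level $K-2$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $d\ge1$. There is no global conflict, and no descendant of $v$ is satisfiable. By Lemma 2, $v$ therefore tries all non-ignored rows of the selected side. By Lemma 1, at least $\lfloor a/2\rfloor$ of them belong to the chain.

Let $r$ be the $t$-th chain row to be tried, where $t\le\lfloor a/2\rfloor$. Remove the $t-1$ earlier ones from the chain one at a time, each together with an adjacent element. These removals preserve alternation. They also spare $r$, because the adjacent elements belong to the other class. After pivoting on $r$, we thus have a chain of $a-2t+1\ge1$ non-ignored rows.

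Put $q=\lfloor(a+d-1)/2\rfloor$. By induction, the number of calls in question is at least
$$\sum_{t=1}^{\lfloor a/2\rfloor}\binom{q-t}{d-1}=\binom qd-\binom{q-\lfloor a/2\rfloor}{d}=\binom qd,$$
since $0\le q-\lfloor a/2\rfloor\le d/2<d$. ∎

**Theorem 1 (Cost of a Wrong Decision).** *Let $A$ be $K$-alternating with $K\ge3$, and let $Ax\le b$ be satisfiable. Every run of Algorithm 1a, 1b or 1c whose first pivot is tight in no solution executes at least*
$$\binom{\lfloor (m+K-5)/2\rfloor}{K-3}\ \ge\ 2^{-K}m^{-3}\binom mK$$
*calls.*

*Proof.* The first child of the root is unsatisfiable and has no ignored rows. Its $m-1$ rows form a chain, so Lemma 3 applies with $a=m-1$ and $d=K-3$.

For $0\le t\le K-4$, we have $\lfloor (m+K-5)/2\rfloor-t\ge(m-2-t)/2$. Hence the left-hand side is at least $2^{-(K-3)}\binom{m-2}{K-3}$. The claim follows from $\binom mK\le m^3\binom{m-2}{K-3}$. ∎

For instance, $m=100$ and $K=30$ give $\binom{62}{27}>10^{17}$ calls, even if all later decisions are optimal.

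## 4 Avoiding the Wrong Decision

On a satisfiable input, a heuristic can always find a satisfiable child by linear programming, and the run then ends after at most $n+1$ calls. So no superpolynomial bound on these inputs holds for all heuristics. We show that limited information does not suffice, and then that solving linear programs is necessary.

Both arguments use the vanishing of finite differences. If $p$ is a polynomial of degree less than $K$, then
$$\sum_{t=0}^{K}\binom Kt(-1)^{i+t}p(i+t)=0\qquad\text{for every integer } i.\tag{4}$$
In particular, if $(-1)^ip(i)\le0$ for $K+1$ consecutive integers $i$, then $p$ vanishes at all of them, and so $p=0$.

### 4.1 Heuristics with Limited Information

**Theorem 2.** *Let $n\ge3$ and $m\ge2n+2$. Consider a heuristic for Algorithm 1a, 1b or 1c whose first pivot depends only on $A$, the signs of $b$ and random bits. There is a satisfiable system with $m$ rows, $n$ variables and coefficients of $O(n\log m)$ bits on which it executes at least $2^{-n}m^{-3}\binom mn$ calls with probability at least $1-1/\lfloor m/(n+1)\rfloor$.*

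*Proof.* Take $A$ from Example 1. For a set $C$ of $n+1$ consecutive rows, let $b_i=(-1)^i$ for $i\in C$, and $b_i=(-1)^i+\frac12$ otherwise. With $p(t)=\sum_jx_jt^{j-1}-1$, the system reads
$$(-1)^ip(i)\le0\quad(i\in C),\qquad\qquad(-1)^ip(i)\le\tfrac12\quad(i\notin C).$$
By (4), its only solution has $p=0$, and exactly the rows of $C$ are tight there.

The signs of $b$ do not depend on $C$, so neither does the distribution of the first pivot. Among $\lfloor m/(n+1)\rfloor$ disjoint choices of $C$, take one that is least likely to contain the first pivot, and apply Theorem 1 with $K=n$. ∎

The theorem covers the heuristics Min-Fanout and Min-Column-Length of [1], with ties broken by index or at random, as well as the random heuristic. For Algorithms 1b and 1c, combining it with (3) determines the worst-case expected number of calls of every heuristic in this class. It is $\binom mn^{1-o(1)}$ as $n$ and $m/n$ tend to infinity.

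### 4.2 Arbitrary Heuristics

The systems above are easy for a heuristic that inspects $b$. We now hide an arbitrary feasibility problem in a system with an alternating matrix. As usual, NC refers to computation in polylogarithmic parallel time with polynomially many processors. For a system $S$, let $\chi(S)=1$ if $S$ is satisfiable and $\chi(S)=0$ otherwise.

The first step produces a system in which any tight row reveals $\chi(S)$.

**Lemma 4.** *From an integer system $S$, one can construct in NC a satisfiable system $By\le b'$ with $n'$ variables and $4n'+2$ rows, each coloured $0$ or $1$, such that*

1. *some row is tight in every solution, and*
2. *no row of colour $1-\chi(S)$ is tight in any solution.*

*Proof.* Let $S$ be $Gs\le c$, with $\mu$ rows, $\nu$ variables and entries bounded in absolute value by $M\ge1$. Set
$$n'=\mu+\nu+1,\qquad\Delta=((\nu+1)M)^{\nu+1},\qquad H=n'(\nu+1)M\Delta .$$
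If $S$ is satisfiable, Cramer's rule gives a solution $s^*$ with entries bounded by $\Delta$, so that
$$1+\|s^*\|_1+\|c-Gs^*\|_1\le H.$$
Otherwise, Farkas' lemma and Cramer's rule give $u^*\ge0$ with $G^Tu^*=0$, $c^Tu^*=-1$ and $\|u^*\|_1\le H$.

Let $Q(\eta)$ denote the following $2n'+1$ inequalities in $y=(s,u,\tau)$, read componentwise:
$$Gs-\tau c\le\eta,\quad -u\le\eta,\quad \pm G^Tu\le\eta,\quad c^Tu+1-\tau\le\eta,\quad -\tau\le\eta,\quad \tau-1\le\eta .$$
Put $\theta=1/(2H)$. Our system consists of $Q(\theta\tau)$ in colour $0$ and $Q(\theta(1-\tau))$ in colour $1$. All these inequalities are linear in $y$. The rows $-\tau\le\theta\tau$ and $\tau-1\le\theta(1-\tau)$ express $0\le\tau\le1$.

If $S$ is satisfiable, then $(s^*,0,1)$ is a solution. For any solution, the rows of colour $1$ give, with $\eta=\theta(1-\tau)\ge0$,
$$1-\tau\le\eta-c^Tu=\eta-(s^*)^TG^Tu-(c-Gs^*)^Tu\le H\eta=\tfrac12(1-\tau).$$
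Hence $\tau=1$.

If $S$ is unsatisfiable, then $(0,u^*,0)$ is a solution. For any solution, the rows of colour $0$ give
$$\tau=(u^*)^T(Gs-\tau c)\le H\theta\tau=\tfrac12\tau .$$
Hence $\tau=0$.

Thus every solution has $\tau=\chi(S)$, and the corresponding bound on $\tau$ is always tight. At a solution, the rows of colour $\chi(S)$ read $Q(0)$ and the others read $Q(\theta)$. The latter therefore have slack at least $\theta$. The construction uses only a maximum, powers with polynomial exponents and elementary arithmetic, so it is in NC. ∎

The second step makes the matrix alternating while preserving which rows can be tight.

**Lemma 5.** *Let $By\le b'$ be a satisfiable system with $m'$ rows and $n'$ variables, in which some row is tight in every solution. Given $n>n'$ in unary, one can construct in NC a satisfiable system with $n$ variables, $m=m'n^2$ rows and an $(n-n')$-alternating matrix. Its row $i$ is tight in some solution if and only if row $\lceil i/n^2\rceil$ of $By\le b'$ is.*

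*Proof.* Put $K=n-n'$ and $\gamma(i)=\lceil i/n^2\rceil$. For $x\in\mathbb R^n$, define
$$z_k=\sum_{j=1}^nj^{\,k}x_j\quad(0\le k<K),\qquad p(t)=\sum_{k<K}z_kt^k,\qquad y=(x_{K+1},\dots,x_n).$$
The map $x\mapsto(z,y)$ is a bijection, because the coefficients of $x_1,\dots,x_K$ in $z$ form an invertible Vandermonde matrix.

Let $U=(mn)^K$ and $\rho=(2KU)^{-K}$. Let $\delta=\rho/\beta$, where $\beta\ge1$ bounds the absolute values of the entries of $B$. The new rows are
$$(-1)^ip(i)+\delta\,\big(B_{\gamma(i)}\,y-b'_{\gamma(i)}\big)\le0\qquad(i\in[m]).$$

*Solutions.* Each value of $\gamma$ is shared by $n^2\ge K+1$ consecutive rows. Summing $K+1$ of them with the binomial weights of (4) shows that every solution satisfies $By\le b'$. One of these inequalities is then always tight, and its group of rows forces $p=0$ by (4). Conversely, $z=0$ and $By\le b'$ give a solution. This proves the claims about satisfiability and tightness.

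*Minors.* After multiplying row $i$ by $(-1)^i$, the matrix is $VW+E$, where $V_{ik}=i^k$, $W_{kj}=j^k$, and the entries of $E$ are at most $\rho$ in absolute value. All minors of $V$ and $W$ are positive integers. By the Cauchy–Binet formula, so are the minors of $VW$ of order $k\le K$.

The entries of $VW$ lie in $[1,U]$. By the Leibniz formula, adding $E$ changes such a minor by at most $k!\,k\,\rho\,(2U)^{k-1}<1$, so it stays positive.

All coefficients are obtained by sums, products, quotients and powers with polynomial exponents, so the construction is in NC. ∎

**Theorem 3 (Hardness of the First Decision).** *Fix $0<\varepsilon<1$. From an integer system $S$, one can construct in NC a satisfiable system with $n$ variables and $m\in[n^2,n^3]$ rows, coloured $0$ or $1$, with the following property. In every run of Algorithm 1a, 1b or 1c with fewer than $\binom mn^{1-\varepsilon}$ calls, the first pivot has colour $\chi(S)$.*

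*Proof.* Apply Lemma 4, and then Lemma 5 with
$$n=\max\{(n'+3)\lceil4/\varepsilon\rceil,\ \lceil4^{1/\varepsilon}\rceil\}.$$
Row $i$ inherits the colour of row $\gamma(i)$. Since $4n'+2\le n$, we have $n^2\le m\le n^3$.

A first pivot of colour $1-\chi(S)$ is tight in no solution. By Theorem 1 with $K=n-n'$, it causes at least
$$2^{-n}m^{-3}\binom m{n-n'}\ \ge\ 2^{-n}m^{-n'-3}\binom mn$$
calls. By the choice of $n$, both $2^n$ and $m^{n'+3}$ are at most $m^{\varepsilon n/4}$. Since $\binom mn\ge(m/n)^n\ge m^{n/2}$, their product is at most $\binom mn^{\varepsilon}$. ∎

Deciding whether an integer system of linear inequalities has a real solution is P-hard under logarithmic-space reductions [4]. We obtain the following consequence.

**Corollary 1.** *Fix $0<\varepsilon<1$. Suppose a deterministic heuristic keeps Algorithm 1a, 1b or 1c below $\binom mn^{1-\varepsilon}$ calls on all satisfiable systems with $n^2\le m\le n^3$ and $n$ sufficiently large. Then computing its first pivot is P-hard under NC reductions. In particular, this computation is not in NC unless $\mathrm P=\mathrm{NC}$.*

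Unless $\mathrm P=\mathrm{NC}$, this excludes numerical heuristics too, for example those that rank rows by a fixed number of rounds of inner products, determinants and least-squares solutions.

## 5 FMplex with Exact Backtracking

Lemma 2 exploits the fact that backtrack levels give only a sufficient test for a combination to be non-negative. This test is used in [1] in place of tracking the combinations for all intermediate systems. We now examine the complete test.

**Definition 2 (Exact Backtracking).** A conflict at a call $v$ or one of its descendants *refutes* $v$ if its row $f$ of $F$ satisfies $f_i\ge0$ for all $i$ outside the non-basis of $v$. *Exact backtracking* modifies Algorithm 1c to abandon every call on the current path that is refuted by a current conflict.

By (1), a conflict refutes $v$ exactly when it is derived as a non-negative combination of the rows of $v$. Thus Algorithm 1c also abandons only refuted calls. A conflict always refutes its own call, and a global conflict refutes every call on its path.

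**Definition 3 (Local Heuristic).** A heuristic is *local* if, on entering a call, it fixes the variable, the side and the order of the pivots using only a random seed and the following data of the current path: the earlier decisions, the ignored sets, and the sign patterns of the coefficient matrices and of the matrices $F$.

Backtrack levels are determined by these data, so the heuristics named after Theorem 2 are local.

Our hard system is a product of polygons with one additional row. Fix $k\ge8$ and an even $n$. For each $g\in[n/2]$, *block* $g$ has variables $u_g,y_g$ and the rows
$$(g,\sigma,a):\qquad\sigma(u_g+3k\,y_g)+2a\,y_g\le a^2+k^2\qquad\big(\sigma=\pm1,\ a\in\{-1,2,3,\dots,k\}\big).$$
The $k$ rows with given $g$ and $\sigma$ form a *half-block*. Both coefficients of each such row have sign $\sigma$, and no two rows of a block are parallel. The system $T_{n,k}$ consists of all blocks together with *row $0$*, which is
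$$\textstyle\sum_gy_g\le-nk^2/2 .$$
It has $m=nk+1$ rows.

**Lemma 6.** *Every block $g$ has the following properties.*

1. *For $3\le a\le k-1$, the solutions of the block at which $(g,\sigma,a)$ is tight form a segment. The only other rows of the block that are tight somewhere on it are its* neighbours *$(g,\sigma,a\pm1)$, one at each end.*
2. *The sum of $(g,1,a)$ and $(g,-1,a')$ is a lower bound on $y_g$ if $a=a'=-1$, and an upper bound otherwise. The lower bound implies $y_g>-k^2$.*

*Proof.* Parametrize the line on which $(g,\sigma,a)$ is tight by $y=y_g$. On this line, the slacks of $(g,\sigma,a')$ and $(g,-\sigma,a')$ are, respectively,
$$(y-a')^2-(y-a)^2\qquad\text{and}\qquad(y-a')^2+(y-a)^2+2(k^2-y^2).$$
So the segment is $|y-a|\le\frac12$, and the first claim follows.

The sum in the second claim is $2(a+a')y_g\le a^2+a'^2+2k^2$. Its coefficient is positive unless $a=a'=-1$, in which case it reads $y_g\ge-(k^2+1)/2$. ∎

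Consequently, every point that satisfies all blocks violates row $0$.

**Theorem 4.** *FM refutes $T_{n,k}$ with $nk^2$ new rows, without any redundancy removal. In contrast, for every local heuristic there is an ordering of the rows of $T_{n,k}$ on which Algorithm 1c executes at least*
$$\Big(\frac{k-3}{4}\Big)^{n/2}$$
*calls in expectation. The same holds with exact backtracking.*

*Proof.* For FM, use the order $u_1,y_1,u_2,y_2,\dots$. Eliminating $u_g$ creates $k^2$ rows. By Lemma 6, $y_g$ then has one lower bound and $k^2$ upper bounds, counting the row derived from row $0$. So its elimination also creates $k^2$ rows.

For FMplex, fix the seed and permute each half-block uniformly and independently. It suffices to prove the bound in expectation over these permutations, since we can then average over the seed.

For the analysis only, choose in each half-block an independent uniform *target* among the $k-3$ rows with $3\le a\le k-1$. The target, its two neighbours and the row with $a=-1$ are the four *special* rows of the half-block. At a given call, a block is *fresh*, *open* or *closed* if the non-basis contains zero, one or two of its rows.

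*A walk in the search tree.* Start at the root. If no block is fresh, the walk *succeeds*. Otherwise, scan the pivots of the current call in the order chosen by the heuristic, and stop at the first that is

- row $0$,
- a neighbour of the non-basis row of an open block, or
- a special row of a fresh block.

In the third case, the walk *fails* unless the row is a target. If it does not fail, it moves to the corresponding child.

We show that every call on the walk is executed and satisfies the following invariant on entry.

- No deletion step has occurred.
- In a fresh block, no special row is ignored.
- In an open block, the non-basis row is a target and its neighbours are not ignored.
- In a closed block, the non-basis rows are a target and one of its neighbours.

The invariant holds at the root, and the stopping rule preserves it. Let $v$ be an executed call that satisfies it and has a fresh block. We must show that the scan at $v$ stops and that the algorithm reaches the selected child.

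*The scan stops.* Let $x_j$ be the selected variable and $w$ the vector from (2). Then $w$ vanishes on closed blocks, so it is non-zero on some open or fresh block $g$.

If $g$ is open, $w$ is parallel on this block to the segment of Lemma 6. The two neighbours then lie on opposite sides of $x_j$.

If $g$ is fresh, no non-basis row contains $u_g$, so $u_g$ has not been eliminated. Either $x_j=u_g$ and $w$ is its unit vector, or the $u_g$-coordinate of $w$ is zero. In both cases, the two half-blocks of $g$ lie on opposite sides of $x_j$.

Thus both sides contain a non-ignored row at which the scan would stop. In particular, no deletion step occurs at $v$.

*The child is executed.* We first prove the following claim.

> $(*)$ If a conflict at a call $v'$ refutes $v$, and $g$ is fresh at $v$, then the non-basis of $v'$ meets block $g$ in a non-empty subset of $\{(g,1,-1),(g,-1,-1)\}$.

Let $f$ be the multiplier vector of the conflict, so that $fA=0$ and $fb<0$. By the invariant and Lemma 6, some point $x^\circ$ satisfies all blocks and makes all block rows in the non-basis of $v$ tight. In the sum
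$$\sum_if_i\,(b_i-a_ix^\circ)=fb<0,$$
every block row contributes a non-negative term. Since $x^\circ$ violates row $0$, we get $f_0>0$.

The coefficient vectors of the non-basis of $v'$ are independent. Together with the input row underlying the conflict, they therefore contain a unique minimal dependent set, namely the support of $f$. As this set contains row $0$, at most two of all these rows belong to block $g$.

The multipliers on block $g$ are non-negative and combine its left-hand sides to $-f_0y_g$. To cancel $u_g$, they must use one row from each half-block with equal weights. By Lemma 6, both rows have $a=-1$. At most one of them is outside the non-basis of $v'$, which proves $(*)$.

By $(*)$ with $v'=v$, there is no conflict at $v$, so $v$ branches. Consider a pivot $r$ skipped by the scan. Rows of closed blocks are constant, which leaves two cases.

- If $r$ lies in a fresh block, it has $a\ne-1$. By $(*)$, no conflict in the subtree of this child refutes $v$.
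- If $r$ lies in an open block, it is not a neighbour. By Lemma 6, the two tight rows determine a point that violates this block. The child therefore has a conflict and does not branch. Its fresh blocks are those of $v$, so by $(*)$ none of its conflicts refutes $v$.

A conflict below $v$ that refutes an ancestor of $v$ also refutes $v$. As the input is unsatisfiable, all skipped children therefore return control to $v$, and the selected child is executed.

*Counting.* Condition on the targets, on the positions of all non-special rows, and hence on the four positions occupied by special rows in each half-block. The assignments of special rows to these positions remain uniform and independent.

While block $g$ is fresh, $u_g$ is not eliminated and occurs in no non-basis row. By (1), all rows of a half-block of $g$ then have the same signs in the current coefficient matrix and in the non-basis columns of $F$. Rows outside the block do not depend on its permutations. So the walk is independent of the assignments in $g$ until it stops at a special position of $g$. That position holds the target with conditional probability $1/4$. This happens once per block, so the walk succeeds with probability $4^{-n/2}$.

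On the other hand, fix the permutations, and with them the run. A successful walk ends at an executed call for which the earliest pivot from each block is a target. For any given call, this has probability at most $(k-3)^{-n/2}$ over the targets. A union bound gives
$$4^{-n/2}\le\mathbb E[\text{number of calls}]\cdot(k-3)^{-n/2}.\qquad∎$$

With $k=11$, the system has $11n+1$ rows and bounded matrix entries. FM creates $121n$ rows, whereas FMplex needs at least $2^{n/2}$ calls in expectation.

## 6 Relation to Other Work

### 6.1 FMplex and Virtual Substitution

The example in [2] has $2n+1$ rows and produces $2^{n+2}-4$ constraints when $n$ variables are eliminated in a fixed order by branching on lower bounds. Our bounds allow dynamic choices and both pruning techniques, and they grow as $(m/n)^{\Omega(n)}$ for large $m/n$.

The conflict-driven virtual substitution of Korovin, Košta and Sturm [5] analyzes conflicts through the signs of their multipliers, as exact backtracking does. It also stores lemmas, and Theorem 4 does not cover it.

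### 6.2 Propositional Search

Forcing a search on a satisfiable input into a hard unsatisfiable subproblem is an established technique for DPLL. Alekhnovich, Hirsch and Itsykson [6] use it against heuristics with limited information, and Theorem 2 follows this scheme. Liberatore [7] shows that optimal DPLL branching is computationally hard.

In the linear setting, every unsatisfiable subproblem has a short Farkas certificate. The additional ingredient here is Lemma 2, which shows that backtrack levels cannot exploit these certificates.

### 6.3 Polytopes and the Simplex Algorithm

The matrix of Example 1 is classical, from Chebyshev approximation and as a Gale dual of a cyclic polytope [3, 8]. The count in Lemma 3 has the same form as the facet counts of these polytopes.

Deformed products, including products of polygons, underlie many lower bounds for simplex pivot rules [9]. Theorem 4 needs no deformation, because a local heuristic does not remember what it found in other branches.

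## 7 Conclusion

For the published variants of FMplex, one wrong decision can cost nearly as much as enumerating all non-bases, and reliably avoiding that decision is as hard as linear feasibility. Exact backtracking leaves local heuristics exponential, even on systems that are easy for FM.

Three questions remain open. The first is to close the gap of $2^nm^{O(1)}$ between Theorem 1 and (3), which matters when $m=\Theta(n)$. The second is whether the exponent $n/2$ in Theorem 4 is optimal. The third concerns exact backtracking combined with numerical information or with memory across branches. None of our bounds applies to these combinations, which makes them natural candidates for improving the method.

## References

[1] J. Nalbach, V. Promies, E. Ábrahám, P. Kobialka: *FMplex: A Novel Method for Solving Linear Real Arithmetic Problems.* GandALF 2023. arXiv:2310.00995.

[2] V. Promies, J. Nalbach, E. Ábrahám, P. Kobialka: *FMplex: Exploring a Bridge between Fourier-Motzkin and Simplex.* Logical Methods in Computer Science 21(2), 2025. arXiv:2309.03138.

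[3] A. Pinkus: *Totally Positive Matrices.* Cambridge University Press, 2010.

[4] D. Dobkin, R. J. Lipton, S. Reiss: *Linear Programming is Log-Space Hard for P.* Information Processing Letters 8(2), 1979.

[5] K. Korovin, M. Košta, T. Sturm: *Towards Conflict-Driven Learning for Virtual Substitution.* CASC 2014.

[6] M. Alekhnovich, E. A. Hirsch, D. Itsykson: *Exponential Lower Bounds for the Running Time of DPLL Algorithms on Satisfiable Formulas.* Journal of Automated Reasoning 35, 2005.

[7] P. Liberatore: *On the Complexity of Choosing the Branching Literal in DPLL.* Artificial Intelligence 116, 2000.

[8] G. M. Ziegler: *Lectures on Polytopes.* Springer, 1995.

[9] N. Amenta, G. M. Ziegler: *Deformed Products and Maximal Shadows of Polytopes.* Contemporary Mathematics 223, 1999.
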